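# Policy Optimization Attains Minimax Regret without Burn-in in Online MDPs with Aggregate Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite-horizon MDPs with unknown dynamics and adversarial losses, in which the learner is told only the sum of the losses along its trajectory. With $S$ states, $A$ actions, horizon $H$ and $K$ episodes, we give a model-free Policy Optimization algorithm with closed-form updates and regret $\tilde O(H^2\sqrt{SAK})$. The bound holds with high probability against an adaptive adversary and has no additive term. Consequently, the minimax regret is $\tilde\Theta(\min\{HK,H^2\sqrt{SAK}\})$ for **every** $K$. More generally, against a comparator that is constant on each of $\Gamma$ time intervals, the minimax regret is $\tilde\Theta(\min\{HK,H^2\sqrt{SA\Gamma K}\})$ for every $K$ and every $\Gamma\le K$.

## 1 Introduction

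Many sequential tasks are graded only once, after the last action. Aggregate bandit feedback models this situation: the learner sees its trajectory and its total loss, but not the contribution of each step.

Cohen et al. (2021) proved the first $\sqrt K$ regret bound for this feedback with adversarial losses and unknown dynamics. Lancewicki and Mansour (2025) used Policy Optimization (PO) to obtain $\tilde O(H^2\sqrt{SAK}+H^3\sqrt K)$ under known dynamics and $\tilde O(H^3S\sqrt{AK}+H^4S^3A)$ under unknown dynamics. They also gave a lower bound of order $H^2\sqrt{SAK}$. Levy et al. (2026) reduced the dependence on $S$ to $\sqrt S$, leaving a gap of at least $H$.

A guarantee should also be judged by how soon it takes effect. None of these bounds for unknown dynamics beats the trivial bound $HK$ before about $H^4SA$ episodes. We show that the correct threshold is $H^2SA$, up to logarithms, and that the optimal rate is attainable from that point on.

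**Summary of Contributions.**

- Under unknown dynamics we prove regret $\tilde O(H^2\sqrt{SAK})$ with no lower-order term and no condition on $K$. This improves both upper bounds of Lancewicki and Mansour (2025).
- The guarantee holds with high probability against adaptive adversaries. The algorithm never estimates the transition function and solves no optimization problem.
- Against a comparator with $\Gamma$ segments the regret is $\tilde O(H^2\sqrt{SA\Gamma K})$.
- A lower bound shows that these rates, capped at $HK$, are optimal up to logarithms for all $K$ and $\Gamma$.

**Overview of techniques.** PO runs a bandit algorithm at each state and pays for its variance with an exploration bonus (Luo et al., 2021). Along a rarely visited path, the bonuses can add up to $H$ times the range of the total loss. With semi-bandit feedback one can cut the return off when this happens. With aggregate feedback the loss suffered after the cut cannot be separated out. We use three ideas instead.

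First, a small fraction of episodes begin with an exploratory roll-in and then switch to the current policy. The mass added in this way is carried forward by the policy, so it accumulates along the paths that would otherwise collect large bonuses. This makes the expected bonus-to-go polylogarithmic from every state (Lemma 2).

Second, some states are hard to reach. We sort states into levels, and use smaller learning rates at levels that every policy reaches less often. A multiplicative form of Q-learning finds the levels and roll-ins in a number of episodes linear in $SA$ (Lemma 1).

Third, Lemma 2 and the law of total variance show that the distribution of entire trajectories changes slowly, with no polynomial loss in $H$ (Lemma 5). Later episodes can therefore supply the importance weights for the current one.

### 1.1 Related work

**Aggregate bandit feedback** was introduced for stochastic losses by Efroni et al. (2021). Besides the works above, Ito et al. (2025) give occupancy-measure algorithms whose expected regret is optimal under known dynamics and linear in $S$ under unknown dynamics. Liu et al. (2026) treat linear MDPs. We rely on the observation of Lancewicki and Mansour (2025) that the expected total loss given a visit, their $U$-function, differs from the $Q$-function by an action-independent term.

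**Adversarial MDPs with semi-bandit feedback** are now well understood. Kulkarni et al. (2026) obtained the $\sqrt S$ dependence, and Li and Tsuchiya (2026) and M. Zhang (2026) obtained the minimax rate. These algorithms use individual losses. Our importance weights are the *geometric resampling with rejection* of Kulkarni et al., which builds on Neu and Bartók (2016). Discounted surcharges on sampled returns, and visit counts over recent windows, appear in Levy et al. (2026). They also compare trajectory laws, at a cost of $\sqrt H$ that Lemma 5 avoids. We use implicit exploration as in Neu (2015), and bound weights from below to track a changing comparator, as in Herbster and Warmuth (2001).

**Exploratory starts** go back to Kakade and Langford (2002), and Agarwal et al. (2020) learn them through a policy cover. For stochastic MDPs with per-step feedback, Z. Zhang et al. (2024) proved minimax regret without burn-in.

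**Remark.** All bounds are stated with $S$ states per step. Papers on loop-free MDPs count $HS$ states, and we convert their bounds accordingly. Levy et al. state $\tilde O(H^{13/4}\sqrt{SAK})$ in one version of their preprint and $\tilde O(H^3\sqrt{SAK})$ in another. We compare with the smaller bound.

*Table 1: Regret under adversarial losses and aggregate feedback, ignoring logarithms.*

| Algorithm | Dynamics | Regret |
|---|---|---|
| Lancewicki and Mansour (2025) | known | $H^2\sqrt{SAK}+H^3\sqrt K$ |
| Lancewicki and Mansour (2025) | unknown | $H^3S\sqrt{AK}+H^4S^3A$ |
| Levy et al. (2026) | unknown | $H^3\sqrt{SAK}$ |
| **Theorem 1** | unknown | $\min\{HK,H^2\sqrt{SAK}\}$ |
| Lower bound (Theorem 2) | known | $\min\{HK,H^2\sqrt{SAK}\}$ |

## 2 Preliminaries

The MDP has $S$ states, $A\ge2$ actions, horizon $H$, initial state $s_{init}$ and unknown transitions $p_h(\cdot\mid s,a)$. A *node* is a pair $z=(h,s)$. There are $N=HS$ nodes, and $z_1=(1,s_{init})$. After step $H$ the process moves to a terminal node $\bot$. We write $pf(z,a)$ for the expectation of $f$ at the next node.

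**Learning protocol and feedback.** Before episode $k$, the adversary chooses losses $\ell^k(z,a)\in[0,1]$, possibly depending on earlier episodes. The learner observes each state and then chooses an action. It may use memory within the episode, and our algorithm does so. At the end it observes the total loss $L^k$.

Let $\mathbb E_k$ denote expectation given everything before episode $k$, including $\ell^k$. Let $V^\pi(z;\ell)$ be the expected loss-to-go of a Markov policy $\pi$. For $1\le\Gamma\le K$, define

$$R_K(\Gamma)=\sum_{k=1}^K\mathbb E_k[L^k]-\min\sum_{k=1}^KV^{\pi_k^\star}(z_1;\ell^k).$$

The minimum is over sequences of Markov policies that are constant on each of at most $\Gamma$ intervals partitioning $[K]$. The usual regret is $R_K=R_K(1)$.

**Additional notations.** Let $\iota=\lceil C_0\log(2HSAK/\delta)\rceil$ for a sufficiently large absolute constant $C_0$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants that do not depend on $C_0$. **In the algorithms and their analysis, losses are divided by $H$**, so $L^k\in[0,1]$.

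Put $\epsilon_0=\iota^5\sqrt{HNA\Gamma/K}$. If $\epsilon_0>1/2$, the trivial regret bound already implies Theorem 1. Otherwise choose an integer $J\ge1$ with $\epsilon=2^{-J}\in[\epsilon_0,2\epsilon_0)$. For $0\le j<J$, set

$$\gamma_j=\frac{\epsilon2^{-j}}{4N},\qquad \tau_j=\frac{\iota^2}{\gamma_j},\qquad \rho_j=\frac{\iota^3A}{\gamma_j},\qquad \eta_j=\frac1{\iota^5\rho_j}.$$

These are the exploration mass, window length, estimator range and learning rate of level $j$. We have $J\le\iota$ and $1/\gamma_j\le\tau_j\le\rho_j\le K$.

## 3 Roll-ins and Levels

A *roll-in* is a policy together with a rule that may stop it at some node. Algorithm 1 learns one by repeatedly trying to reach nodes whose quota of stops is not yet filled.

> **Algorithm 1: Cover$(j)$**
>
> Set $n=\iota^2HNA/\epsilon$, $q=2^{-j}n/N$, $\alpha=1/(2H\iota)$ and $\Phi_1(z,a)=1$ for all $(z,a)$.
>
> For $t=1,\dots,n$:
>
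> 1. Let $T_t$ be the set of nodes at which fewer than $q$ earlier episodes stopped. Set $\Phi_t(z)=1$ on $T_t$, $\Phi_t(z)=\max_a\Phi_t(z,a)$ at other nodes, and $\Phi_t(\bot)=0$.
> 2. Act greedily with respect to $\Phi_t$. On reaching $T_t$, *stop*, and finish the episode arbitrarily.
> 3. For each transition $(z,a,z')$ made greedily, set $\Phi_{t+1}(z,a)=\Phi_t(z,a)\,e^{\alpha(\Phi_t(z')-\Phi_t(z,a))}$. Leave the other entries unchanged.
>
> Return the set $G_j$ of nodes with $q$ stops. *Roll-in $j$* draws $t\in[n]$ uniformly and repeats the greedy policy and stopping rule of episode $t$.

**Lemma 1.** *With probability at least $1-\delta/3$, for all $j<J$:*

1. *Roll-in $j$ stops at each $z\in G_j$ with probability at least $2^{-j}/(4N)$.*
2. *Every policy visits a node outside $G_j$ with probability at most $10\cdot2^{-j}$.*

The proof is in Appendix A. From now on we condition on these two conclusions.

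Let $G_J$ be the set of all nodes. A *cell* of *level* $j$ is a pair $x=(z,j)$ with $z\in G_j$, and $\mathcal X_j$ is the set of these cells. Cells form an MDP: the node moves according to $p$, and on arrival at $z'$ the level becomes the least $j'\ge j$ with $z'\in G_{j'}$. The initial cell $x_1$ is $z_1$ at the least level that contains it.

Levels never decrease, and reaching a level above $j$ from $x_1$ requires a visit outside $G_j$. Hence every policy started at $x_1$ satisfies

$$\Pr[\text{the level reaches at least }j]\le20\cdot2^{-j}\qquad(0\le j\le J).\tag{1}$$

The $J$ calls to Algorithm 1 use $Jn\le\epsilon K$ episodes. We renumber the remaining episodes from 1. In episode $k$ the learner has a policy $\pi^k$ on cells, and it draws a *source*:

- Each $j<J$ is drawn with probability $\epsilon$. The learner executes roll-in $j$. If this stops at some $z\in G_j$, the learner follows $\pi^k$ from $(z,j)$. Otherwise it finishes arbitrarily.
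- The source $\circ$ is drawn with probability $1-J\epsilon\ge1/2$. The learner follows $\pi^k$ from $x_1$.

The part of the episode that follows $\pi^k$ is its *run*. Let $\mathbb I_u^k(x)$ indicate that the source is $u$ and the run visits $x$. Put $m_u^k(x)=\mathbb E_k\mathbb I_u^k(x)$. For $x\in\mathcal X_j$ with $j<J$, Lemma 1 gives $m_j^k(x)\ge\gamma_j$.

Write $\mathbb E_y^\pi$ and $\Pr_y^\pi$ for a path that follows $\pi$ from cell $y$. Each ratio $\gamma_j/m_j^k(x)$ may be close to 1, but the next lemma shows that their sum along a path is small.

**Lemma 2.** *For every episode $k$ and cell $y$,*

$$\mathbb E_y^{\pi^k}\Bigg[\sum_{j<J}\ \sum_{\text{visited }x\in\mathcal X_j}\frac{\gamma_j}{m_j^k(x)}\Bigg]\le J(1+\log K)\le\iota^2.$$

*Proof.* Fix $j$. By conditioning on the first visit to $\mathcal X_j$, we may assume $y\in\mathcal X_j$. Write $m=m_j^k$, and let $\sigma(x)$ be the probability that the source is $j$ and the run starts at $x$. Then $\sigma\ge\gamma_j$ on $\mathcal X_j$. With $P$ the transition matrix of $\pi^k$,

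$$m(x)=\sigma(x)+\sum_{x'}m(x')P(x',x).$$

Define $F(x)=m(y)\,\mathbb E_y^{\pi^k}[\mathbb I\{x\text{ is visited}\}\exp(\sum\sigma/m)]$. The sum is over the cells visited after $y$, up to and including $x$. At the step of $y$ we have $F\le m$. By induction over steps, every later cell reachable from $y$ satisfies

$$F(x)\le e^{\sigma(x)/m(x)}\,(m(x)-\sigma(x))\le m(x).$$

Summing over the cells of step $H$ gives $\mathbb E_y^{\pi^k}\exp(\sum\sigma/m)\le1/m(y)\le K$. Apply Jensen's inequality, add at most 1 for $y$ itself, and sum over $j$. $\square$

## 4 Unknown Dynamics

Every cell of level below $J$ runs exponential weights. A visit to a cell opens a *ticket*, which is a sample waiting for its importance weight. The ticket closes when a later visit passes a rejection test, and the waiting time supplies the weight.

> **Algorithm 2: Policy Optimization with Roll-ins**
>
> Run Cover$(j)$ for all $j<J$. Set all scores $\psi(x,a)$ to zero. In each remaining episode $k=1,2,\dots$:
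>
> 1. **Policy.** Set $\pi^k(a\mid x)\propto e^{-\psi(x,a)}$.
> 2. **Choice of source.** A cell $x\in\mathcal X_j$ is *active* if $j<J$ and $k>\tau_j$. For each active cell, let $f_\circ$ be the average of $\mathbb I_\circ^i(x)$ over the last $\tau_0$ episodes, and $f_j$ the average of $\mathbb I_j^i(x)$ over the last $\tau_j$ episodes. If $f_\circ\ge\max\{\gamma_0,f_j\}$, set $u^k(x)=\circ$ and $\hat m^k(x)=f_\circ$. Otherwise set $u^k(x)=j$ and $\hat m^k(x)=\max\{\gamma_j,f_j\}$.
> 3. **Bonus.** At active cells set $\beta^k(x)=1/(\rho_j\hat m^k(x))$ and $b^k(x)=16A\beta^k(x)$. At other cells set $b^k(x)=0$.
> 4. **Play.** Draw a source, play as in Section 3, and observe $L^k$.
> 5. **Close tickets.** Consider, one at a time, each open ticket $(i,x)$ with $\mathbb I^k_{u^i(x)}(x)=1$. Let $\Lambda$ be the product of $\pi^i(a'\mid x')/\pi^k(a'\mid x')$ over the steps of the current run before $x$. With probability $\min\{1,\Lambda/2\}$, close the ticket and do the following. Set $w^i(x)=k-i$. With $(a,Z)$ the pair stored in the ticket and $j$ the level of $x$, set
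> $$\hat U^i(x,a)=\frac{w^i(x)\,Z}{2(\pi^i(a\mid x)+\beta^i(x))},\qquad \psi(x,a)\leftarrow\min\Big\{\psi(x,a)+\eta_j\hat U^i(x,a),\ \ \iota+\min_{a'\ne a}\psi(x,a')\Big\}.$$
> 6. **Open tickets.** For each active $x$ with $\mathbb I^k_{u^k(x)}(x)=1$, open ticket $(k,x)$. Store the action taken at $x$ and the return
> $$Z^k(x)=L^k+\prod_{x'\text{ visited after }x}(1-b^k(x')).$$

Unassigned entries of $\hat U$ are zero. Since $b^k\le16\iota^{-3}$, returns lie in $[0,2]$. We call the second argument of the minimum in step 5 the *cap*. It keeps the scores of a cell within $\iota$ of each other, and scores never decrease.

**Theorem 1.** *For all $H,S,K\ge1$, $A\ge2$, $\Gamma\in[K]$ and $\delta\in(0,1)$, and against any adaptive adversary, Algorithm 2 guarantees with probability at least $1-\delta$, in the original loss scale,*

$$R_K(\Gamma)\lesssim\min\big\{HK,\ \iota^6H^2\sqrt{SA\Gamma K}\big\}.$$

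*In particular, with $\Gamma=1$ it guarantees $R_K\le\tilde O(H^2\sqrt{SAK})$ for every $K$.*

Before outlining the proof, we identify what the estimator measures. Let $V^k,Q^k$ be the value functions of $\pi^k$ for $\ell^k$ on cells. Let $D^k(x)=\mathbb E_x^{\pi^k}\prod(1-b^k)$, where the product is over all visited cells including $x$, and $D^k(\bot)=1$. Put $\tilde Q^k=Q^k+pD^k$.

For an active cell, write $\mathbb I^k(x)$ and $m^k(x)$ for the quantities of its chosen source $u^k(x)$. The estimator with exact importance weights is

$$Y^k(x,a)=\frac{\mathbb I^k(x)\,\mathbb I\{a\text{ is taken at }x\}\,Z^k(x)}{m^k(x)\,(\pi^k(a\mid x)+\beta^k(x))}.$$

Thus $\hat U^k=\kappa^kY^k$, where $\kappa^k(x)=m^k(x)w^k(x)/2$. We omit $x$ when it is fixed.

**Lemma 3.** *At an active cell with $m^k>0$, there is a number $W^k$, independent of $a$, such that $U^k(a):=W^k+\tilde Q^k(a)$ lies in $[0,2]$ and*

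$$\mathbb E_kY^k(a)=\frac{\pi^k(a)}{\pi^k(a)+\beta^k}\,U^k(a),\qquad \mathbb E_kY^k(a)^2\le\frac{2U^k(a)}{m^k(\pi^k(a)+\beta^k)}.$$

*Proof.* Let $W^k$ be the expected loss before $x$, including any roll-in, given $\mathbb I^k(x)=1$. Given this event, the path from $x$ follows $\pi^k$ independently of the earlier steps. So the conditional mean of $Z^k$, given also the action $a$, is $U^k(a)$. The joint event has probability $m^k\pi^k(a)$, and $(Z^k)^2\le2Z^k$. $\square$

*Proof sketch of Theorem 1.* Over $\tau_j$ episodes, the law of paths started at level $j$ changes by at most a factor 2, up to a negligible error. Hence $\hat m^k$ is accurate up to constants and $\kappa^k$ has mean essentially 1. On any interval, the regret of a level-$j$ cell is then at most half its total bonus plus $\tilde O(\rho_j)$.

Lemma 2 gives $D^k\ge1/2$, so the discount in the returns cancels this half of the bonus. By (1), the comparator spends $O(H2^{-j})$ steps at level $j$ in expectation. The remaining terms therefore total $\tilde O(H\rho_0)=\tilde O(HNA/\epsilon)$ per interval. Roll-ins and bonuses cost $\tilde O(\epsilon)$ per episode, and the choice of $\epsilon$ balances the two costs. Appendix B gives the full proof.

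## 5 Lower Bound

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all $H,A\ge2$, $S,K\ge1$ and $\Gamma\in[K]$, every learner has, on some MDP with known dynamics and an oblivious adversary,*

$$\mathbb ER_K(\Gamma)\ge c\min\{HK,H^2\sqrt{SA\Gamma K}\}.$$

The MDP is that of Lancewicki and Mansour (2025). The use of noise shared across steps is due to Cohen et al. (2017) and was refined by Ito et al. (2019). We include a proof in Appendix C to cover all $K$ and learners with memory.

## 6 Discussion and Future Work

Up to logarithms, knowing the dynamics does not reduce the worst-case regret under aggregate feedback, at any number of episodes. Our result has three limitations. The logarithmic factor is large and has not been optimized. The algorithm is tuned with $\Gamma$. It also remembers its level and roll-in status within an episode, whereas the algorithms of Lancewicki and Mansour (2025) play Markov policies. We do not know whether Markov play can achieve the same bound for all $K$.

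## Appendix A: Roll-ins and Levels

*Proof of Lemma 1.* Fix $j$. Each concentration event below fails with probability at most $e^{-\iota}$, and there are polynomially many of them in $HSAK$.

**Part 1.** A node of $G_j$ received $q\ge\iota^2$ stops. By Lemma 9(b), its conditional stopping probabilities sum to at least $q/4$. So the roll-in stops there with probability at least $q/(4n)=2^{-j}/(4N)$.

**Part 2, upper bound on $\Phi$.** The entries of $\Phi$ stay in $(0,1]$, because $ye^{\alpha(1-y)}\le1$ for $0<y\le1$. An update raises the reciprocal of an entry by at most $2\alpha\le1$. Hence all entries stay at least $1/(n+1)$.

In episode $t$, the differences $\Phi_t(z,a)-\Phi_t(z')$ along the greedy transitions sum to $\Phi_t(z_1)-\mathbb I\{\text{the episode stops}\}$. Each difference equals $\alpha^{-1}\log(\Phi_t(z,a)/\Phi_{t+1}(z,a))$. There are at most $qN$ stops, so

$$\sum_{t\le n}\Phi_t(z_1)\le qN+\frac{NA\log(n+1)}\alpha\le n(2^{-j}+2\epsilon)\le2n\,2^{-j}.\tag{2}$$

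**Part 2, lower bound on $\Phi$.** Let $r_t(z)$ be the largest probability of reaching $T_t$ from $z$. It is nonincreasing in $t$. Let $\varphi(r)=-\log(1-(1-e^{-1})r)$. On $[0,1]$ this function is increasing, $(1-e^{-1})r\le\varphi(r)\le1$, and $e^{-\varphi}$ is affine.

With $c_h=e^{-(H+1-h)/H}$, we claim that $\Phi_t(z)\ge c_h\varphi(r_t(z))$ for all $t$ and all nodes $z$ of step $h$. We use backward induction on $h$. At $\bot$ both sides are zero.

Fix $(z,a)$ at step $h$, and put $y_i=-\log(pe^{-\Phi_i})(z,a)$. Let $\zeta_i=y_i-\Phi_i(z')$ if episode $i$ updates $(z,a)$ with next node $z'$, and $\zeta_i=0$ otherwise. Then $\mathbb E_ie^{\zeta_i}=1$. By Markov's inequality we may assume that $\zeta$ sums to at most $\iota$ over every interval.

Fix $t$ and put $\theta=c_{h+1}\varphi(pr_t(z,a))\le1$. The induction hypothesis and Jensen's inequality give

$$pe^{-\Phi_i}\le\big(pe^{-\varphi(r_i)}\big)^{c_{h+1}}=e^{-c_{h+1}\varphi(pr_i)}.$$

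Thus $y_i\ge\theta$ for all $i\le t$. Let $t_0\le t$ be the last time with $\Phi_{t_0}(z,a)\ge\theta$. The update at $t_0$ lowers $\log\Phi(z,a)$ by at most $\alpha$. For $t_0<i<t$ we have $\Phi_i(z,a)<y_i$, so episode $i$ lowers it by at most $\alpha\zeta_i$. Therefore

$$\Phi_t(z,a)\ge\theta e^{-\alpha(1+\iota)}\ge\theta e^{-1/H}.$$

Maximizing over $a$ proves the claim for $z\notin T_t$. On $T_t$ it is immediate.

It follows that $r_t(z_1)\le5\Phi_t(z_1)$. Every $T_t$ contains the complement of $G_j$, so (2) proves part 2. $\square$

## Appendix B: Unknown Dynamics

### B.1 Good event

Consider a ticket $(k,x)$ that is open at the start of episode $t$. For a path $\omega$ ending at $x$, let $P^i(\omega)$ be the conditional probability that episode $i$ has source $u^k(x)$ and that its run begins with $\omega$. The ratio $\Lambda$ in Algorithm 2 equals $P^k(\omega)/P^t(\omega)$. So the ticket closes in episode $t$ with probability

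$$\sum_\omega\min\{P^t(\omega),\tfrac12P^k(\omega)\}=\tfrac12m^k(x)-\sum_\omega\big(\tfrac12P^k(\omega)-P^t(\omega)\big)_+.\tag{3}$$

We analyze an *ideal process*. In it, independent coins produce *extra closings* that raise this probability to exactly $m^k(x)/2$. After the last episode, only these coins continue. Thus $w^k(x)$ is exactly geometric with parameter $m^k(x)/2$, given the history through episode $k$. The ideal and real processes agree until the first extra closing.

Let $O^t(x)$ be the set of indices of the tickets of $x$ that are open at the start of episode $t$.

**Lemma 4.** *In the ideal process, statements (a) and (b) hold except with probability $\mathrm{poly}(HSAK)e^{-\iota}$.*

*(a) Every ticket has $w^k\le4\iota/m^k$, that is, $\kappa^k\le2\iota$.*

*(b) $|O^t(x)|\le9\iota^2$ for all cells $x$ and all $t\le2K$.*

*(c) Fix $x\in\mathcal X_j$. Let $X_k\in[0,\rho]$ be adapted, with $\rho$ known before the first term. Suppose $X_k=0$ unless ticket $(k,x)$ is opened and $m^k\ge\gamma_j/8$. Outside an event of probability $3e^{-\iota}$, (a) and (b) imply*

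$$\Big|\sum_k(\kappa^kX_k-\mathbb E_kX_k)\Big|\lesssim\iota^2\sqrt{\sum_k\mathbb E_kX_k^2}+\iota^3\rho.$$

*Proof.* Part (a) is the geometric tail bound. Given (a), a ticket $k\in O^t$ has $m^k\le4\iota/(t-k)$. The variables $\mathbb I^k\,\mathbb I\{m^k\le4\iota/(t-k)\}$, for $k<t$, have conditional means summing to at most $4\iota(1+\log2K)\le4\iota^2$. Lemma 9(b) gives (b).

For (c), consider the martingale differences

$$\xi_t=\mathbb I\{|O^t|\le9\iota^2\}\sum_{k\in O^t}X_k\big(\tfrac12m^k-\mathbb I\{k\text{ closes in episode }t\}\big).$$

Under (a) and (b), every ticket with $X_k\ne0$ closes by time $2K$, so $\sum_{t\le2K}\xi_t=\sum_k(\kappa^k-1)X_k$. Also $|\xi_t|\le9\iota^2\rho$, and Cauchy–Schwarz gives

$$\sum_t\mathbb E_t\xi_t^2\le9\iota^2\sum_k\kappa^kX_k^2\le18\iota^3\sum_kX_k^2.$$

Lemma 9(b) gives $\sum X_k^2\lesssim\sum\mathbb E_kX_k^2+\iota\rho^2$. Apply Lemma 9(a) to $(\xi_t)$ and to $(X_k)$, and add the two bounds. $\square$

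The *good event* consists of Lemma 4(a,b) and all applications of Lemmas 4(c) and 9 below. Some of the sequences involved are suitably bounded only under conditions determined before each episode. We always apply concentration to the sequence multiplied by the indicator of these conditions, and we use it only where the indicators have been shown to equal 1. So the definition is not circular.

The applications are indexed by cells, actions, sources and intervals. There are polynomially many, so for large $C_0$ the good event has probability at least $1-\delta/3$.

### B.2 Stability

Write $\pi\sim_j\pi'$ if the following holds for every cell $y$ of level at least $j$, every action $a$ and every set $E$ of paths from $y$, and also with $\pi$ and $\pi'$ exchanged:

$$\pi(a\mid y)\le2\pi'(a\mid y),\qquad \Pr\nolimits_y^\pi(E)\le2\Pr\nolimits_y^{\pi'}(E)+e^{-\iota}.$$

**Lemma 5.** *On the good event, every episode $t$ satisfies:*

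*(S$_t$) $\pi^k\sim_j\pi^t$ whenever $j<J$ and $0\le t-k\le\tau_j$.*

*(M$_t$) At every active $x\in\mathcal X_j$,*

$$\hat m^t/8\le m^t\le5\hat m^t,\qquad m_j^t\le5\hat m^t,\qquad m_\circ^t\le5(\hat m^t+\gamma_0).$$

*Proof.* We use induction on $t$. Statement (S$_1$) is trivial.

**Step 1: (S$_t$) implies (M$_t$).** Let $(u,\gamma)$ be $(\circ,\gamma_0)$ or $(j,\gamma_j)$. The corresponding window has length $\iota^2/\gamma$. So (S$_t$) and Lemma 9(b) give

$$f_u\le4m_u^t+\gamma/2,\qquad m_u^t\le4f_u+\gamma/2.$$

The first claim follows, using $f_\circ\ge\gamma_0$ if the chosen source is $\circ$, and $m_j^t\ge\gamma_j$ otherwise. The other two follow from $\hat m^t\ge\max\{\gamma_j,f_j\}$ and $f_\circ\le\max\{\gamma_0,\hat m^t\}$.

Together with Lemma 4(a), (M$_t$) also shows that a ticket opened in episode $t$ at level $j$ satisfies

$$w^t\le32\iota/\hat m^t\le\tau_j,\qquad\text{and }w^t\le\tau_0\text{ if its source is }\circ.\tag{4}$$

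**Step 2: total variance.** Let $v^i(x)=\operatorname{Var}_{a\sim\pi^i(\cdot\mid x)}\tilde Q^i(x,a)$, which is at most 1. For every $i$ and $y$ we claim

$$\mathbb E_y^{\pi^i}\sum_{\text{visited }x}v^i(x)\le4.\tag{5}$$

The variables $Q^i(x,a)-V^i(x)$ along the path are among the increments of the Doob martingale of the loss-to-go. So their expected squares sum to at most 1. Next, $0\le D^i(x)\le\langle\pi^i(\cdot\mid x),pD^i(x,\cdot)\rangle$. With $x'$ the next cell, this gives

$$\operatorname{Var}_a\,pD^i(x,a)\le\mathbb E[D^i(x')^2\mid x]-D^i(x)^2.$$

The right side telescopes in expectation to at most 1. Since $\tilde Q^i=Q^i+pD^i$, (5) follows.

**Step 3: the change at one cell.** Assume (S$_i$) and (M$_i$) for all $i<t$. Fix $j$ and $k$ with $0<t-k\le\tau_j$, and a cell $x\in\mathcal X_l$ with $j\le l<J$. Define

$$r(a)=\min\Big\{\rho_l,\ \frac1{m_l^k\,\pi^k(a)}\Big\},$$

which is determined before episode $k$.

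Suppose $x$ is active in an episode $i<t$ with $|i-k|\le\tau_l$. Then $\pi^i\sim_l\pi^k$, so $\pi^k(a)\le2\pi^i(a)$ and $m_l^k\le3m_l^i\le120m^i$. Also $1/8\le\rho_lm^i\beta^i\le5$. Hence $1/(m^i(\pi^i(a)+\beta^i))\le240r(a)$, and Lemma 3 gives

$$Y^i(a)\lesssim r(a),\qquad \mathbb E_iY^i(a)^2\lesssim r(a),\qquad 0\le U^i(a)-\mathbb E_iY^i(a)\lesssim r(a)/\rho_l.$$

Let $I$ be the set of episodes in $[k,t)$ in which $x$ is active. Let $\Sigma(a)$ be the sum of $\hat U^i(a)$ over the tickets closed in $[k,t)$. It differs from $\sum_{i\in I}\hat U^i(a)$ only through tickets in $O^k\cup O^t$. There are at most $18\iota^2$ of these. By (4) each has $i\ge k-\tau_l$, so each contributes $O(\iota r(a))$. Lemma 4(c) and $|I|\le\rho_l$ now give

$$\Big|\Sigma(a)-\sum_{i\in I}U^i(a)\Big|\lesssim\iota^2\sqrt{\rho_lr(a)}+\iota^3r(a)\lesssim\iota^3\sqrt{\rho_lr(a)}.$$

In particular $\Sigma(a)\lesssim\iota^3\rho_l$. Let $g(a)$ be the increase of $\psi(x,a)$ during $[k,t)$. Then $\pi^t\propto\pi^ke^{-g}$ and $0\le g(a)\le\eta_l\Sigma(a)\lesssim\iota^{-2}$. Moreover,

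$$\Big|g(a)-\eta_l\sum_{i\in I}U^i(a)\Big|\lesssim\iota^{-2}\sqrt{r(a)/\rho_l}.\tag{6}$$

Indeed, if the cap never binds for $a$ in this period, then $g(a)=\eta_l\Sigma(a)$. If it binds, then $g\le1$ implies $\pi^k(a)\le e^{1-\iota}\le1/\rho_l$. In that case $r(a)=\rho_l$, and both terms on the left of (6) are $O(\iota^{-2})$.

**Step 4: the change along a path.** The functions $U^i$ and $\tilde Q^i$ differ by a constant, and $\pi^k\le2\pi^i$. Hence $\operatorname{Var}_{\pi^k}U^i\le2v^i(x)$. Also $\langle\pi^k,r\rangle/\rho_l\le\iota^{-3}\gamma_l/m_l^k$. By (6), Cauchy–Schwarz and $\eta_l\le\eta_j$,

$$\operatorname{Var}_{\pi^k}g(x,\cdot)\lesssim\eta_j^2\tau_j\sum_{i=k}^{t-1}v^i(x)+\iota^{-7}\frac{\gamma_l}{m_l^k(x)}.$$

At level $J$ we have $g=0$. Start at any cell $y$ of level at least $j$. For $k\le i<t$, the relation $\pi^k\sim_j\pi^i$ and (5) give $\mathbb E_y^{\pi^k}\sum v^i\le8+He^{-\iota}\le9$. By Lemma 2 and $\eta_j\tau_j\le\iota^{-6}$,

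$$\mathbb E_y^{\pi^k}\sum_{\text{visited }x}\operatorname{Var}_{\pi^k}g(x,\cdot)\lesssim\iota^{-12}+\iota^{-5}.$$

For large $C_0$, Lemma 10 applies and gives $\pi^k\sim_j\pi^t$. This proves (S$_t$). $\square$

By (4) and Lemma 5, on the good event the last sum in (3) is at most $e^{-\iota}$ for every open ticket in every episode. There are at most $HK^2$ pairs of a ticket and an episode. So the probability that an extra closing ever occurs while that sum is at most $e^{-\iota}$ is at most $HK^2e^{-\iota}\le\delta/3$. Outside this event, the good event implies that the two processes agree in all episodes. It remains to bound the regret of the ideal process on the good event.

### B.3 Bounds on Bias$_1$ and Bias$_2$

Fix $x\in\mathcal X_j$, an action $a^\star$, and an interval $I$ of episodes in which $x$ is active. Write $\rho=\rho_j$, $\eta=\eta_j$, $B=\sum_{k\in I}b^k$ and $M=\sum_{k\in I}1/m^k$. Lemmas 4 and 5 give

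$$AM\le\rho B/2,\qquad 1/m^k\le\rho,\qquad Y^k\le16\rho,\qquad \hat U^k\le2\iota Y^k.\tag{7}$$

The local regret $\sum_{k\in I}(\langle\pi^k,U^k\rangle-U^k(a^\star))$ equals

$$\underbrace{\sum_{k\in I}\langle\pi^k,U^k-\hat U^k\rangle}_{\mathrm{Bias}_1}+\underbrace{\sum_{k\in I}(\hat U^k-U^k)(a^\star)}_{\mathrm{Bias}_2}+\underbrace{\sum_{k\in I}\big(\langle\pi^k,\hat U^k\rangle-\hat U^k(a^\star)\big)}_{\mathrm{Reg}}.$$

**Lemma 6.** *On the good event, $\mathrm{Bias}_1\le B/4+O(\iota^4\rho)$ and $\mathrm{Bias}_2\le O(\iota^4\rho)$.*

*Proof.* By Lemma 3, $\langle\pi^k,U^k-\mathbb E_kY^k\rangle\le2A\beta^k=b^k/8$. Since $\langle\pi^k,Y^k\rangle\le2\mathbb I^k/m^k$, its second moment is at most $4/m^k$. By Lemma 4(c), (7) and the AM–GM inequality,

$$\mathrm{Bias}_1\le B/8+O(\iota^2\sqrt{\rho B}+\iota^3\rho)\le B/4+O(\iota^4\rho).$$

Next let $d_k=(U^k-\mathbb E_kY^k)(a^\star)\ge0$ and $d=\sum_{k\in I}d_k$. Lemma 3 gives $\mathbb E_kY^k(a^\star)^2\le2d_k/(m^k\beta^k)\le16\rho d_k$. Hence Lemma 4(c) gives

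$$\mathrm{Bias}_2\le-d+O(\iota^2\sqrt{\rho d}+\iota^3\rho)\le O(\iota^4\rho).\qquad\square$$

### B.4 Bound on Reg

**Lemma 7.** *On the good event, $\mathrm{Reg}\le B/4+O(\iota^6\rho)$.*

*Proof.* Products of vectors are coordinatewise. Because of the cap, the potential $-\log\pi(a^\star\mid x)$ always lies in $[0,2\iota]$.

Let $\tilde\pi^k$ be the action distribution just before ticket $k$ is processed, and let $g\le\eta\hat U^k$ be the resulting increase of the scores. The potential changes by $g(a^\star)+\log\langle\tilde\pi^k,e^{-g}\rangle$. If the cap binds at an action $a$, then $\tilde\pi^k(a)e^{-g(a)}\le e^{-\iota}$. Using $e^{-y}\le1-y+y^2$ for $y\ge0$, the change is therefore at most

$$\eta\hat U^k(a^\star)-\eta\langle\tilde\pi^k,\hat U^k(1-\eta\hat U^k)\rangle+e^{-\iota}.$$

Write $i\to k$ if ticket $i$ is processed after $\pi^k$ is formed and before ticket $k$ is processed. Scores never decrease, so $\tilde\pi^k\ge\pi^k(1-\eta\sum_{i\to k}\hat U^i)$. Also $\eta\hat U^k\le1$ by (7).

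Let $\mathcal T$ be the set of tickets both opened and closed in $I$. At most $18\iota^2$ other tickets are opened or closed in $I$. Each contributes $O(\iota\rho)$ to Reg, or raises the potential by $O(\eta\iota\rho)$. Summing the changes of the potential over $I$ gives

$$\mathrm{Reg}\le\frac{3\iota}\eta+O(\iota^3\rho)+\eta\sum_{k\in\mathcal T}\Big\langle\pi^k,\hat U^k\Big(\hat U^k+\sum_{i\to k}\hat U^i\Big)\Big\rangle.$$

If $i\to k\in\mathcal T$, then either $i\in O^k$, or $i\in I$ and $k\in O^i$. In both cases $\pi^i$ and $\pi^k$ are within a factor 2 at $x$, by (4) and Lemma 5. So the last sum is at most $12\iota^2\sum_{k\in I}X_k$, where

$$X_k=\Big\langle\pi^k,Y^k\Big(Y^k+\sum_{i\in O^k}Y^i\Big)\Big\rangle\lesssim\iota^2\rho^2.$$

The vectors $Y^i$ with $i\in O^k$ are determined before episode $k$. By Lemma 3,

$$\mathbb E_kX_k\le\frac{4A}{m^k}+2\sum_{i\in O^k}\langle\pi^k,Y^i\rangle\le\frac{4A}{m^k}+8\sum_{i\in O^k}\frac1{m^i}.$$

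Ticket $i$ is open for at most $4\iota/m^i$ episodes, and at most $9\iota^2$ tickets are open when $I$ begins. By Lemma 9(b),

$$\sum_{k\in I}\sum_{i\in O^k}\frac1{m^i}\le4\iota\Big(9\iota^2\rho^2+\sum_{i\in I}\frac{\mathbb I^i}{(m^i)^2}\Big)\lesssim\iota M+\iota^3\rho^2.$$

Another application of Lemma 9(b) gives $\sum_{k\in I}X_k\lesssim\iota AM+\iota^3\rho^2$. Substituting $\eta=1/(\iota^5\rho)$ and (7), we obtain $\mathrm{Reg}\lesssim\iota^6\rho+\iota^{-2}B$. This proves the lemma for large $C_0$. $\square$

### B.5 Bound on Bonus

**Lemma 8.** *On the good event, $D^k(y)\ge1/2$ for all $k$ and $y$, and $1-D^k(x_1)\le\epsilon$.*

*Proof.* We have $1-D^k(y)\le\mathbb E_y^{\pi^k}\sum b^k$. At an active cell of level $j$, Lemma 5 gives

$$b^k=16\iota^{-3}\gamma_j/\hat m^k\le80\iota^{-3}\gamma_j/m_j^k.$$

So Lemma 2 gives $1-D^k(y)\le80/\iota\le1/2$.

From $x_1$, the policy $\pi^k$ visits an active cell with probability at most $2m_\circ^k\le10(\hat m^k+\gamma_0)$. Each of the at most $JN$ active cells therefore contributes at most $320\iota^{-3}\gamma_0$. The total is at most $80\iota^{-3}J\epsilon\le\epsilon$. $\square$

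### B.6 Proof of Theorem 1

Fix an interval $I$ of episodes after the calls to Algorithm 1, and a deterministic Markov policy $\pi^\star$. View $\pi^\star$ as a policy on cells, and let $\mu^\star(x)$ be its probability of visiting $x$ from $x_1$. Put

$$\Delta^k=V^k+D^k-1-V^{\pi^\star}(\cdot\,;\ell^k).$$

The Bellman equations give, with $a^\star=\pi^\star(x)$,

$$\Delta^k(x)=\langle\pi^k,\tilde Q^k\rangle(x)-\tilde Q^k(x,a^\star)-b^k(x)\langle\pi^k,pD^k\rangle(x)+p\Delta^k(x,a^\star).$$

At an active cell we may replace $\tilde Q^k$ by $U^k$, and the bonus term is at least $b^k(x)/2$ by Lemma 8. At an inactive cell we use $\Delta^k\le1$. All cells after an inactive cell are inactive, and $\Delta^k(\bot)=0$. Unrolling until the first inactive cell gives

$$\Delta^k(x_1)\le\sum_{x\text{ active}}\mu^\star(x)\Big(\langle\pi^k,U^k\rangle(x)-U^k(x,\pi^\star(x))-\tfrac12b^k(x)\Big)+\Pr\nolimits_{x_1}^{\pi^\star}[\text{an inactive cell is reached}].$$

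Sum over $k\in I$. By Lemmas 6 and 7, a cell of level $j$ contributes at most $O(\mu^\star(x)\iota^6\rho_j)$. By (1), $\sum_{x\in\mathcal X_j}\mu^\star(x)\le20H2^{-j}$. Since $\rho_j=2^j\rho_0$, the first term totals at most $O(JH\iota^6\rho_0)$.

Level $j<J$ is inactive for at most $\tau_j=2^j\tau_0$ episodes. So by (1) the second term totals at most $20(J\tau_0+\epsilon|I|)$.

Finally, $\mathbb E_kL^k\le V^k(x_1)+J\epsilon$ and $1-D^k(x_1)\le\epsilon$. Therefore

$$\sum_{k\in I}\big(\mathbb E_kL^k-V^{\pi^\star}(z_1;\ell^k)\big)\lesssim\iota\epsilon|I|+\frac{\iota^{10}HNA}\epsilon.$$

The good event does not depend on $I$ or $\pi^\star$, so this holds for all of them simultaneously. On each segment of the comparator, some optimal policy is deterministic. Sum over the segments, add the at most $\epsilon K$ episodes of Algorithm 1, and restore the factor $H$:

$$R_K(\Gamma)\lesssim H\Big(\iota\epsilon K+\frac{\iota^{10}HNA\Gamma}\epsilon\Big)\lesssim\iota^6H^2\sqrt{SA\Gamma K}.$$

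Lemma 1, the good event and the agreement of the two processes each account for failure probability at most $\delta/3$. The bound $R_K(\Gamma)\le HK$ always holds. $\square$

## Appendix C: Lower Bound

*Proof of Theorem 2.* First let $\Gamma=1$. Step 1 has zero loss and leads to a uniformly random state, where the learner then stays. For each $s$ and each $h\ge2$, draw an independent uniform action $a^\star_{h,s}$. Set

$$\ell^k((h,s),a)=\nu_k+\Delta\,\mathbb I\{a\ne a^\star_{h,s}\},\qquad \Delta=\min\Big\{\frac18,\ \frac{H-1}{160}\sqrt{\frac{SA}K}\Big\}.$$

The $\nu_k$ are independent, with density $f(y)=96\min\{y,\frac12-y\}^2$ on $[0,\frac12]$. We have $\|(\sqrt f)'\|_2^2=48$. So the Hellinger affinity $\int\sqrt{f(y)f(y-d)}\,dy$ is at least $1-24d^2$.

Fix $(h,s)$ and the hidden actions at all other nodes. Let $P_a$ be the law of the interaction when $a^\star_{h,s}=a$. Let $P_0$ be its law when every action at $(h,s)$ costs $\nu_k+\Delta$. Let $n_a$ count the plays of $a$ at $(h,s)$, and put $n_0=\lfloor8K/(SA)\rfloor$. Since $\sum_a\mathbb E_0n_a=K/S$, the average of $P_0(n_a>n_0)$ over $a$ is at most $1/8$.

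Let $P_a'$ be the law in which $a$ is cheaper only on its first $n_0$ plays. It agrees with $P_a$ on the event $\{n_a\le n_0\}$. Hence

$$\mathrm{TV}(P_0,P_a)\le P_0(n_a>n_0)+\mathrm{TV}(P_0,P_a').$$

The conditional feedback laws under $P_0$ and $P_a'$ differ in at most $n_0$ episodes. In each, the difference is a shift of $\nu_k$ by $d=\Delta/(H-1)$. Backward induction over episodes shows that the affinity of $P_0$ and $P_a'$ is at least $(1-24d^2)^{n_0}$. Total variation is at most $\sqrt{1-\text{affinity}^2}$, so $\mathrm{TV}(P_0,P_a')\le\sqrt{48d^2n_0}\le1/8$. Thus the average of $\mathrm{TV}(P_0,P_a)$ over $a$ is at most $1/4$.

Let $q_k(a)$ be the probability that the learner plays $a$ at step $h$ of episode $k$, given its past and given that this episode lands in $s$. Landing in $s$ is independent of the past, and $\sum_aq_k(a)=1$. Therefore

$$\frac1A\sum_a\mathbb E_{P_a}q_k(a)\le\frac1A+\frac14\le\frac34.$$

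So at every step $h\ge2$ of every episode, the learner misses the hidden action with probability at least $1/4$. Its expected regret is at least $\Delta(H-1)K/4$, which is of order $\min\{HK,H^2\sqrt{SAK}\}$.

For general $\Gamma$, use $\Gamma$ independent copies on consecutive blocks of $\lfloor K/\Gamma\rfloor\ge K/(2\Gamma)$ episodes, with zero losses in any remaining episodes. Adding the bounds proves the theorem. $\square$

## Appendix D: Auxiliary Lemmas

**Lemma 9.** *Let $(X_t)_{t\le2K}$ be adapted, with $|X_t|\le\rho$ for some $\rho$ known before the first term. Each of the following holds with probability at least $1-e^{-\iota}$.*

*(a) $|\sum(X_t-\mathbb E_tX_t)|\lesssim\sqrt{\iota\sum\mathbb E_tX_t^2}+\iota\rho$.*

*(b) If $X_t\ge0$, then each of $\sum X_t$ and $\sum\mathbb E_tX_t$ is at most twice the other plus $O(\iota\rho)$.*

*Proof.* Rescale so that $\rho=1$. We use Freedman's inequality in the form of Beygelzimer et al. (2011, Theorem 1). For martingale differences with $|\xi_t|\le2$ and a fixed $\lambda\in(0,1/2]$, with probability at least $1-\delta'$,

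$$\sum\xi_t\le\lambda\sum\mathbb E_t\xi_t^2+\lambda^{-1}\log(1/\delta').$$

Apply it to $\pm(X_t-\mathbb E_tX_t)$ with $\delta'=e^{-2\iota}$. For (a), take a union bound over $\lambda=2^{-1},\dots,2^{-\iota}$. For (b), take $\lambda=1/2$ and use $X_t^2\le X_t$. $\square$

**Lemma 10.** *Let $\theta=1/(12\iota)$ and $\pi'(a\mid x)\propto\pi(a\mid x)e^{-g(x,a)}$. Put $v(x)=\operatorname{Var}_{a\sim\pi(\cdot\mid x)}g(x,a)$. Suppose every cell $y$ of level at least $j$ satisfies $0\le g(y,\cdot)\le\theta$ and $\mathbb E_y^\pi\sum_{\text{visited }x}v(x)\le\theta^2$. Then $\pi\sim_j\pi'$.*

*Proof.* All cells below have level at least $j$. The action probabilities of $\pi$ and $\pi'$ are within a factor $e^\theta\le2$.

Let $\bar g$ be the mean of $g(x,\cdot)$ under $\pi$. Then $\log(\pi'/\pi)=-(g-\bar g)-\chi$, where $\chi=\log\mathbb E_\pi e^{-(g-\bar g)}\in[0,v(x)]$. For $\lambda=\pm4\iota$ we have $|\lambda|\theta=1/3$, so

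$$\phi(x):=\mathbb E_{a\sim\pi}(\pi'/\pi)^\lambda\le(1+\lambda^2v(x))\,e^{|\lambda|v(x)}\le1+4\lambda^2v(x).$$

We now use the argument of Khas'minskii's lemma. Let $F$ be the maximum over starting cells $y$ of $\mathbb E_y^\pi\prod(1+4\lambda^2v)$. The identity

$$\prod_h(1+c_h)=1+\sum_hc_h\prod_{h'>h}(1+c_{h'})$$

and the Markov property give $F\le1+4\lambda^2\theta^2F=1+\frac49F$. Hence $F\le2$.

Let $\Lambda$ be the likelihood ratio of the path under $\pi'$ with respect to $\pi$. Since $\mathbb E_y^\pi[\Lambda^\lambda/\prod\phi]=1$, Cauchy–Schwarz gives $\mathbb E_y^\pi\Lambda^{\pm2\iota}\le\sqrt2$. Therefore both $\Pr_y^\pi(\Lambda<1/2)$ and $\mathbb E_y^\pi[\Lambda\,\mathbb I\{\Lambda>2\}]$ are at most $2\sqrt2\cdot4^{-\iota}\le e^{-\iota}$. Splitting any set of paths according to these two events gives the required inequalities. $\square$
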